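# Immortal Networks of Mortal Nodes: The Value of Brown-Outs in Wirelessly Powered Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wirelessly powered sensor network is usually called immortal if none of its nodes ever runs out of energy. Monitoring requires less: only the nodes that are awake need energy. We ask how much charging is saved if sleeping nodes may run empty and be revived later. We assume constant deterministic harvesting rates, a constant sleep consumption, and finite but sufficiently large batteries. For the model of Du, Xiao and Fischione, extended to unequal energy shares, we find the minimum charging load in closed form. Monitoring can continue forever if this load is below one, and cannot if it is above one. The largest factor by which empty nodes reduce the load is $1.2984\ldots$ for equal shares and $2$ for unequal shares. The factor $2$ holds for every monitoring requirement that treats the regions separately. For arbitrary requirements and $N$ possibly overlapping beams, the largest factor is $(4+o(1))N/\ln N$.

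**Index Terms**—Wirelessly powered sensor networks, intermittent operation, sensing scheduling, node deployment

## I. INTRODUCTION

In a wirelessly powered sensor network (WPSN), an energy base station (eBS) charges sensor nodes with energy beams. Du, Xiao and Fischione [1] proposed placing redundant nodes in each monitored region. These nodes harvest from one beam together and take turns to sense. Redundancy has a price, because every node spends a static energy $c$ per timeslot even while it sleeps.

Suppose that region $i$ has $x_i$ nodes, that they share the harvest $\alpha_i g(x_i)$ of a charging slot equally, and that the awake node spends an additional $c_i$. It is shown in [1] that keeping all nodes alive requires

$$\sum_{i=1}^N \frac{c_i+cx_i}{\alpha_i g(x_i)}\le 1. \tag{1}$$

Two notions of survival appear side by side in [1]. Its Definition 1 requires that no node run out of energy. Its Remark 1 ends the lifetime only when some region has no node able to sense. The second notion lets a node *brown out*, that is, run empty and wait for the next charge. An empty node has nothing to spend on sleeping, so the two notions can differ.

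For example, take three regions with two nodes each. Let $c_i=c$, and let a charging slot give each node of the charged region $4c$. The left side of (1) is $9/8$. Now charge the regions in rotation. One node senses in the charging slot and the next, and is then empty. The other has $2c$ left and senses in the third slot, after which the beam returns. Every region is monitored forever.

This raises the question studied here: *what is the exact condition for perpetual monitoring when nodes may brown out, and how much does it cost to forbid them?* We assume constant deterministic harvesting rates and sufficiently large finite batteries. The contributions are as follows:

- We find the exact charging load when one node per region must be awake, for arbitrary energy shares (Theorem 1). This decides feasibility unless the load equals one. If shares are equal and a charging slot pays for at least one awake slot of each node, the left side of (1) is replaced by
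$$\sum_{i=1}^N H_i(x_i),\qquad H_i(x)=\frac{cx}{\alpha_i g(x)\left[1-\left(\frac{c_i}{c_i+c}\right)^{x}\right]}. \tag{2}$$
- We show that brown-outs reduce the load by a factor of at most $1.2984\ldots$ for equal shares. The factor is at most $2$ for arbitrary shares and arbitrary per-region requirements. Both constants are sharp (Theorem 2).
- When the requirement may couple the nodes of $N$ beams, we show that the largest factor is $(4+o(1))N/\ln N$ (Theorem 3).
- For equal shares and a bounded, nondecreasing, concave $g$, we show that greedy deployment based on (2) is optimal whenever (2) applies to its output (Theorem 4).

Section II reviews related works, and Section III gives the model. Section IV derives the exact load, and Section V bounds the gain. Section VI treats deployment. Section VII concludes, and the proofs are in the Appendix.

## II. RELATED WORKS

Perpetual operation is commonly analyzed through an energy balance at every node, both for ambient harvesting [2] and for wireless charging [3]. The associated activation rules wake the nodes with the most energy [1], [4]. The static consumption $c$ was added in [1] to the earlier model of [5], and this term is what makes brown-outs useful. Condition (1) is correct for the notion of immortality under which it was proved.

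Letting nodes run empty has been considered in system design. Peng *et al.* [6] deplete non-critical nodes faster to protect critical ones. The works [7], [8] combine intermittently powered nodes to approach continuous sensing. To our knowledge, this literature gives neither the exact charging load nor its worst-case ratio to the load without brown-outs.

Without recharging, a region is a stock of items that deteriorate while they wait. Issuing the most deteriorated item first is a classical rule of inventory depletion [9], [10], [11], which has also been studied with new items entering the stock [12]. The lifetime of such a stock is a composition of affine maps; see Kawase, Makino and Seimi [13]. Our draining order and geometric weights come from this theory. Our setting adds a charger that fills all nodes of a region at once, at a finite rate, while sensing continues. The converse must cover every interleaving of charging and sensing.

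In one special case, our factor $2$ reduces to the threshold argument for prophet inequalities [14], in a form close to that of Gallego and Berbeglia [15] (see Remark 3). For general requirements we use a different argument. Greedy allocation by marginal benefit is classical [16] and was applied to (1) in [1].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

There are $N$ beams and a finite set $V$ of nodes. We measure the energy of a node in units of its static consumption per slot. Node $j$ harvests the *share* $s_{ij}\ge0$ in a slot in which beam $i$ is on. Every node has a positive share from some beam.

The monitoring requirement is a nonempty finite set $\mathcal U\subset[0,\infty)^V$ of *modes*. In mode $u$, node $j$ is awake if $u_j>0$, and it then spends an additional $u_j$. Modes can describe coverage, relaying, or any other acceptable assignment of work.

In slot $t=0,1,\dots$, a schedule chooses a mode $u(t)\in\mathcal U$ and indicators $y_i(t)\in\{0,1\}$ with $\sum_i y_i(t)\le1$. With battery size $B$ and initial energies in $[0,B]$, the dynamics are

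$$\tilde E_j(t)=\min\Big\{E_j(t)+\sum_i s_{ij}y_i(t),\,B\Big\},\qquad E_j(t+1)=\big(\tilde E_j(t)-1-u_j(t)\big)_+ , \tag{3}$$

where $(\cdot)_+$ is the positive part. Node $j$ *browns out* in slot $t$ if $\tilde E_j(t)<1$.

**Definition 1.** A schedule is *valid* if $\tilde E_j(t)\ge1+u_j(t)$ whenever $u_j(t)>0$. Its *load* is
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_i y_i(t).$$
The *intermittent load* $\rho_{\rm int}$ is the infimum of the loads of valid schedules, over all finite $B$ and all initial energies. It is $\infty$ if no valid schedule exists.

The update (3) is monotone, so extra energy never destroys validity. To verify a schedule, it therefore suffices to track an energy budget that may discard energy and never exceeds $B$.

For comparison, call a valid schedule *persistent* if no node that is ever awake browns out. Unused nodes may be abandoned. The corresponding energy balance is

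$$\rho_{\rm per}=\inf\Big\{\sum_i f_i:\ \sum_i s_{ij}f_i\ge1+\bar u_j\ \text{ whenever }\bar u_j>0\Big\}. \tag{4}$$

The infimum is over $f\ge0$ and probability distributions $\pi$ on $\mathcal U$, with $\bar u=\sum_u\pi(u)u$.

Taking limiting frequencies of beams and modes shows that every persistent schedule has load at least $\rho_{\rm per}$. If $\rho_{\rm per}<1$, rational approximations of $(f,\pi)$ give periodic persistent schedules whose loads approach it. If $\rho_{\rm per}>1$, it is the threshold factor by which all shares must be increased for a persistent schedule to exist.

In the *regional model*, beam $i$ reaches only the $x_i$ nodes of region $i$, and the regions are disjoint. Exactly one node of region $i$ is awake in each slot, at cost $a_i=c_i/c>0$. The model of [1] is the *equal-share* case $s_{ij}=\alpha_i g(x_i)/(cx_i)$.

**Lemma 1.** *In the regional model, $\rho_{\rm per}=\sum_i h_i^{\rm per}$, where*
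$$h_i^{\rm per}=\min_{S}\frac{a_i+|S|}{\sum_{j\in S}s_{ij}}$$
*and $S$ ranges over the nonempty subsets of region $i$. For equal shares, $\rho_{\rm per}$ is the left side of (1).*

## IV. THE EXACT CONDITION FOR PERPETUAL MONITORING

### A. Load of a region

Consider one region of the regional model and omit its index. Sort the shares as $s_1\ge\dots\ge s_x$, and put

$$r=\frac a{1+a},\qquad w_j=(1-r)r^{j-1},\qquad b_j=(s_j-1)_+ .$$

Thus $b_j$ is the surplus of a sleeping node in a charging slot. If $\sum_jb_j<a$, the region cannot pay for sensing even under continuous charging, and we set $h^{\rm int}=\infty$.

Otherwise, we pay the cost $a$ out of the smallest surpluses. Let $k$ be the largest index with $\sum_{j\ge k}b_j\ge a$, and define

$$b_j'=\begin{cases}b_j,&j<k,\\ \sum_{l\ge k}b_l-a,&j=k,\\ 0,&j>k,\end{cases}\qquad F=\sum_j w_jb'_j,\qquad h^{\rm int}=\frac1{1+F}. \tag{5}$$

The sequence $b'$ is nonincreasing, $0\le b'_j\le b_j$, and $\sum_j(b_j-b_j')=a$. We will also use the identity

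$$\sum_{j\le n}w_j+aw_n=(1-r^n)+r^n=1. \tag{6}$$

Suppose that $s_x\ge1$ and $h^{\rm int}<\infty$. Then $F\le\sum_jw_j(s_j-1)-aw_x$, with equality if $k=x$. By (6),

$$\frac1{h^{\rm int}}\le\sum_jw_js_j,\qquad\text{with equality if } s_x\ge1+a. \tag{7}$$

For equal shares, the equality case gives (2).

The next lemma shows that one charging slot can pay for at most $F$ slots without charging. Write $E_{(1)}\ge\dots\ge E_{(x)}$ for the sorted energies.

**Lemma 2.** *Suppose that $\sum_jb_j\ge a$, and let $\Phi(E)=\sum_j\max\{w_j,w_k\}E_{(j)}$. Under any valid schedule, $\Phi$ increases by at most $F$ in a slot in which the region is charged. It decreases by at least $1$ in every other slot.*

### B. Problem solution

We attain this bound by charging in long bursts. Let $\beta$ be the smallest positive $b_j$. For an integer frame length $T$, set

$$z_j=\frac{b_j-b_j'}a,\quad m=\lceil a/\beta\rceil,\quad R=a(m+1),\quad K=\lceil h^{\rm int}(T+R+x)\rceil .$$

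Put $t_{x+1}=0$, and for $j=x,\dots,2$ put

$$t_j=\max\big\{t_{j+1},\ \lfloor rt_{j+1}+(1-r)Kb'_j\rfloor\big\}. \tag{8}$$

**Algorithm 1** Fill-and-drain (one region, repeated every $T$ slots)

1. Charge for $m$ slots, with node $1$ awake.
2. Charge for $K$ more slots. In the $l$-th of them, wake a node $j$ that has been awake fewer than $z_jl$ times during this step.
3. Do not charge for the remaining $T'=T-m-K$ slots, numbered $1,\dots,T'$. Node $j\ge2$ is awake in those numbered $t_{j+1}+1,\dots,t_j$. Node $1$ is awake in the rest.

The frames of the regions are shifted so that their charging bursts are disjoint.

**Theorem 1.** *Consider the regional model with arbitrary shares, and let $\rho=\sum_ih_i^{\rm int}$.*

*(i) Every valid schedule has load at least $\rho$. In particular, none exists if $\rho>1$.*

*(ii) If $\rho<1$, then $\rho_{\rm int}=\rho$. More precisely, let*
$$C=\sum_i\big[m_i+1+h_i^{\rm int}(R_i+x_i)\big],\qquad T\ge \frac{C}{1-\rho}.$$
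*With initially full batteries of size $B\ge\max_i[R_i+s_{i1}(m_i+K_i)]$, Algorithm 1 is valid and has load at most $\rho+C/T$.*

### C. Discussions

**Remark 1.** The Max-Activation rule of [1] wakes the node with the most energy. With equal shares and equal initial energies, it keeps the energies of a region within $a$ of each other. The awake node holds at least $1+a$, so every node holds at least $1$. A valid schedule using this rule is therefore persistent and obtains none of the gain. Step 3 of Algorithm 1 uses the opposite order, draining the weakest nodes first.

**Remark 2.** The threshold is unchanged if reviving a node costs a fixed energy $\kappa$. Algorithm 1 revives each node that it uses at most once per frame, during Step 1, so it suffices to take $m=\lceil(a+\kappa)/\beta\rceil$.

The threshold is also unchanged if, as in Remark 1 of [1], some node must hold $1+a$ *before* the charging phase of each slot. Node $1$ never browns out, so it can keep that amount as an extra reserve.

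## V. THE GAIN OF BROWN-OUTS

### A. Separate regions

Call a network *separable* if each node is reached by exactly one beam and $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_N$, where $\mathcal U_i$ concerns the nodes of beam $i$. Each $\mathcal U_i$ is arbitrary. The regional model is separable.

**Theorem 2.** *(i) In the equal-share regional model, $\rho_{\rm per}\le\gamma\rho_{\rm int}$, where*
$$\gamma=\max_{y>0}\Big(1+\frac1y\Big)(1-e^{-y})=1.2984\ldots$$

*(ii) In every separable network, $\rho_{\rm per}\le2\rho_{\rm int}$.*

*Both constants are best possible. The second is already best possible for one region of the regional model with unequal shares.*

**Remark 3.** In the regional model with $s_x\ge1+a$, formula (7) says that $1/h^{\rm int}=\mathbb E\max_jX_j$. Here the $X_j$ are independent, and $X_j$ equals $s_j$ with probability $1-r$ and $0$ otherwise. By Lemma 1, $\tau=1/h^{\rm per}$ solves $\sum_j(s_j-\tau)_+=a\tau$. In this case (ii) is the prophet bound
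$$\mathbb E\max_jX_j\le\tau+\sum_j\mathbb E(X_j-\tau)_+=(1+r)\tau;$$
compare [14], [15].

### B. Coupled regions

For general modes we have no formula for $\rho_{\rm int}$. We instead convert any valid schedule into a feasible point of (4). Each beam is given an imaginary reference node that only sleeps. When all reference nodes are empty, every awake node must harvest enough to be worth keeping alive.

Fix a valid schedule and integers $T_0\ge B$ and $T\ge1$. Let $W=\{T_0,\dots,T_0+T-1\}$ and $Y_i=\sum_{t<T_0+T}y_i(t)$. Given $\sigma_i>0$, define the reference energies

$$D_i(0)=T_0,\qquad D_i(t+1)=\big(D_i(t)+\sigma_iy_i(t)-1\big)_+ .$$

Slot $t$ is *lit by $i$* if $D_i(t)+\sigma_iy_i(t)\ge1$. A slot of $W$ is *dark* if it is lit by no $i$.

**Lemma 3.** *(i) At most $\sigma_iY_i$ slots of $W$ are lit by $i$, and the set of these slots is nondecreasing in $\sigma_i$.*

*(ii) If there are $Z\ge1$ dark slots, then*
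$$\rho_{\rm per}\le\sum_{i=1}^N\max\Big\{\frac1{\sigma_i},\frac{Y_i}Z\Big\}.$$

Let $\Gamma(N)$ be the supremum of $\rho_{\rm per}/\rho_{\rm int}$ over all networks with $N$ beams and $0<\rho_{\rm int}<\infty$. The number of nodes, the shares and the modes are unrestricted.

**Theorem 3.** *We have $\Gamma(1)=2$ and $\Gamma(N)\le N+1$ for every $N$. As $N\to\infty$,*
$$\Gamma(N)=(4+o(1))\frac N{\ln N}.$$
*The lower bound holds even if each node is reached by only one beam.*

The asymptotic upper bound chooses the $\sigma_i$ at random. The lower bound uses a specially constructed network with $N^{O(\ln^2N)}$ nodes and node-dependent sensing costs. It shows that separability cannot be dropped from Theorem 2(ii), but it is not meant as a typical deployment.

## VI. NODE DEPLOYMENT AND NUMERICAL RESULTS

Return to the equal-share model, and fix a target load $\rho_0<1$. By Theorem 1, the deployment problem is

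$$\min_{x_i\in\mathbb Z^+}\ \sum_ix_i\qquad\text{s.t.}\qquad\sum_ih_i^{\rm int}(x_i)\le\rho_0. \tag{9}$$

We apply the greedy rule of [1] to the functions $H_i$ in (2).

**Algorithm 2** Greedy deployment with brown-outs

1. Set $x_i=1$ for all $i$.
2. While $\sum_iH_i(x_i)>\rho_0$, choose $i$ maximizing $H_i(x_i)-H_i(x_i+1)$. If this maximum is not positive, stop and report infeasibility. Otherwise increase $x_i$ by one.
3. Return $x$.

**Theorem 4.** *Let $g$ be positive, bounded, nondecreasing and concave on $\mathbb Z^+$. Then Algorithm 2 terminates. If it reports infeasibility, (9) is infeasible. Otherwise, every feasible point of (9) uses at least as many nodes as its output $x$. If also $\alpha_ig(x_i)/x_i\ge c_i+c$ for all $i$, then $x$ is optimal for (9).*

As an illustration, take $g(x)=10(1-0.9^x)$ and $c_i=8c$, which are within the settings of [1]. Let all regions have $\alpha_i=60c$, and set $\rho_0=0.999$. Table I is evaluated from (1) and (2). The last condition of Theorem 4 holds in every case.

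**TABLE I: Minimum number of nodes**

| Regions $N$ | 10 | 15 | 20 | 25 |
|---|---|---|---|---|
| Under condition (1) | 19 | 47 | 119 | infeasible |
| With brown-outs | 18 | 42 | 86 | 174 |

The largest number of regions that the eBS can sustain rises from $21$ to $27$. For $N=20$, Theorem 1 applies with $T=20000$ and $B=54000$. With one-second slots and a static power of $1\,\mu$W, this battery holds $54$ mJ.

## VII. CONCLUSIONS AND FUTURE WORKS

A WPSN can monitor forever while violating the energy balance needed to keep all its nodes alive. For constant harvesting rates and sufficiently large batteries, we found the exact load of the regional model and a schedule that approaches it. The largest gain from brown-outs is $1.2984\ldots$ for equal shares, $2$ for separable networks, and $(4+o(1))N/\ln N$ in general.

We have not decided feasibility at load exactly one, nor minimized the battery size. The exact values of $\Gamma(N)$ for $N\ge2$ and the case of random harvesting also remain open.

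## APPENDIX: PROOFS

### A. Lemma 1

*Proof:* Problem (4) splits over the regions. In one region, let $p_j$ be the probability that node $j$ is awake. Summing $fs_j\ge1+ap_j$ over $S=\{j:p_j>0\}$ gives $f\ge h^{\rm per}$.

Conversely, write $h=h^{\rm per}$. Every set $S$ satisfies $\sum_{j\in S}(hs_j-1)\le a$, and a minimizing set gives equality. Hence $hs_j\ge1$ on a minimizing set. Taking $p_j=(hs_j-1)/a$ on that set, and $p_j=0$ elsewhere, makes $f=h$ feasible. For equal shares, the whole region is a minimizing set. ■

### B. Lemma 2

*Proof:* Put $v_j=\max\{w_j,w_k\}$. Since $v$ is nonincreasing, $\Phi(E)$ is the maximum of $\sum_lv_lE_{j_l}$ over all orderings $j_1,\dots,j_x$ of the nodes. Thus $\Phi$ is monotone and subadditive. Also, lowering one coordinate by $a$ lowers $\Phi$ by at least $aw_k$.

Let $E$ and $E'$ be the states before and after the slot, and let $J$ be the awake node.

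In a charging slot, validity gives $E'\le E+b-a\mathbf e_J$ coordinatewise, where $\mathbf e_J$ is the $J$-th unit vector. Therefore
$$\Phi(E')-\Phi(E)\le\Phi(b)-aw_k=\sum_{j<k}w_jb_j+w_k\Big(\sum_{j\ge k}b_j-a\Big)=F.$$

In any other slot, let $A=\{J\}\cup\{j:E'_j>0\}$ and $n=|A|$. Every node of $A$ loses one unit, node $J$ loses a further $a$, and no node gains energy. Order the nodes by nonincreasing $E'_j$, with $A$ in the first $n$ positions. Using $v\ge w$ and (6),
$$\Phi(E)-\Phi(E')\ge\sum_lv_l(E_{j_l}-E'_{j_l})\ge\sum_{l\le n}w_l+aw_n=1.\qquad■$$

### C. Theorem 1

*Proof of (i):* If a region has $\sum_jb_j<a$, its total energy falls by at least $a-\sum_jb_j$ in every slot. No valid schedule then exists.

Otherwise, suppose that the region is charged in $Y$ of the first $n$ slots. Lemma 2 gives
$$0\le\Phi(E(0))+FY-(n-Y),$$
so $Y/n\ge h^{\rm int}-O(1/n)$. Summing over the regions proves (i).

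*Proof of (ii):* The bursts have total length at most $\rho T+C\le T$. They therefore fit disjointly, and the load is as stated.

Fix a region. We show that if node $1$ starts a frame with $R$ and the other nodes start with $0$, then the frame is valid and node $1$ ends it with at least $R$. This budget never exceeds $R+s_1(m+K)\le B$. Full batteries dominate it at any position in the frame, so validity for all time follows. For an awake node, validity means that its balance after paying for the slot is nonnegative.

*Step 1.* Since $s_1>1$, node $1$ loses at most $a$ per slot and retains at least $R-am=a$. Every other node with $b_j>0$ collects $mb_j\ge a$.

*Step 2.* Before the $l$-th slot, the activation counts sum to $l-1$, whereas $\sum_jz_jl=l$. An eligible node therefore exists. After $l$ slots, node $j$ has been awake at most $z_jl+1$ times. If $b_j>0$, its balance is at least
$$a+b_jl-a(z_jl+1)=b'_jl\ge0.$$
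Nodes with $b_j=0$ have $z_j=b'_j=0$ and are never woken. Thus every node ends this step with at least $Kb'_j$.

*Step 3.* Let $j\ge2$ and $t_j>t_{j+1}$. By the end of its last awake slot, node $j$ has spent at most
$$t_j+a(t_j-t_{j+1})=(1+a)(t_j-rt_{j+1})\le Kb_j',$$
where the inequality follows from (8). Its activations are thus valid.

For node $1$, iterating $t_j\ge rt_{j+1}+(1-r)Kb'_j-1$ gives
$$rt_2+(1-r)Kb'_1\ge KF-x.$$
The definition of $K$ gives $T'\le KF-R-x$. Node $1$ spends $T'+a(T'-t_2)_+$ in this step.

If $T'\le t_2$, this amount is at most $KF-R\le Kb_1'-R$, since $F\le b_1'$. If $T'>t_2$, it equals
$$(1+a)(T'-rt_2)\le(1+a)\big[(1-r)Kb'_1-R\big]\le Kb'_1-R.$$
In both cases node $1$ retains at least $R$.

Letting $T\to\infty$ and using (i) gives $\rho_{\rm int}=\rho$. ■

### D. Lemma 3

*Proof of (i):* The first $T_0$ slots are lit by $i$. Each lit slot consumes one unit, and the total supply is $T_0+\sigma_iY_i$. This gives the count. Monotonicity follows from the recursion for $D_i$.

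*Proof of (ii):* Fix a node $j$, and define
$$e(t)=\sum_is_{ij}y_i(t),\qquad S=\sum_i\frac{s_{ij}}{\sigma_i}>0,\qquad D(t)=\sum_i\frac{s_{ij}}{S\sigma_i}D_i(t).$$
The process $D$ is a convex combination of the reference energies. Hence $D\ge0$, $D(0)=T_0$, and
$$D(t+1)\ge D(t)+e(t)/S-1.$$
Moreover, $D(t+1)=0$ if slot $t$ is dark.

Put $\lambda=(1-1/S)_+$ and $Q(t)=(E_j(t)-D(t))_+$, so that $Q(0)=0$. Then
$$E_j(t)+e(t)-1\le D(t+1)+Q(t)+\lambda e(t). \tag{10}$$
The right side of (10) is nonnegative, so it also bounds $E_j(t+1)$. Thus $Q(t+1)\le Q(t)+\lambda e(t)$ in every slot.

In a dark slot with $u_j(t)>0$, validity and (10) give the stronger bound
$$Q(t+1)=E_j(t+1)\le Q(t)+\lambda e(t)-u_j(t).$$

Let $\pi$ be the empirical distribution of the modes in the dark slots, with mean $\bar u$. Summing over $t<T_0+T$ and using $Q\ge0$, we obtain
$$Z\bar u_j\le\lambda\sum_is_{ij}Y_i.$$

Set $f_i=\max\{1/\sigma_i,Y_i/Z\}$. If $\bar u_j>0$, then $\lambda=1-1/S\in(0,1)$, and
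$$\sum_is_{ij}f_i\ge(1-\lambda)\sum_i\frac{s_{ij}}{\sigma_i}+\frac\lambda Z\sum_is_{ij}Y_i\ge1+\bar u_j.$$
Since $j$ was arbitrary, $(f,\pi)$ is feasible in (4). ■

### E. Theorem 2

We first prove the following bound for an arbitrary network with $N$ beams:
$$\rho_{\rm per}\le(N+1)\rho_{\rm int}. \tag{11}$$

Fix a valid schedule. In Lemma 3, write
$$\varphi_i=\frac{Y_i+1}T,\qquad\varphi=\sum_i\varphi_i,\qquad\sigma_i=\frac{\varepsilon_i}{\varphi_i}, \tag{12}$$
where $\varepsilon_i>0$. At most a fraction $\varepsilon_i$ of $W$ is lit by $i$, and $\liminf_{T\to\infty}\varphi$ is the load of the schedule. With $\varepsilon_i=1/(N+1)$, we get $Z\ge T/(N+1)$ and hence $\rho_{\rm per}\le(N+1)\varphi$. This proves (11).

*Proof of (i):* Consider a region with common share $s$ and finite $h^{\rm int}$. Lemma 1 gives $h^{\rm per}=(a+x)/(xs)$. By (7),
$$\frac{h^{\rm per}}{h^{\rm int}}\le\Big(1+\frac ax\Big)(1-r^x)\le\Big(1+\frac ax\Big)(1-e^{-x/a})\le\gamma,$$
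because $r\ge e^{-1/a}$. Summing over regions and applying Theorem 1(i) gives the bound.

For sharpness, let $y^*=1.793\ldots$ be the maximizer defining $\gamma$. Take one region with $x\ge2$, $a=x/y^*$ and $s=1+a$. Then (7) is an equality and $h^{\rm int}<1$, so Theorem 1(ii) applies. The ratio tends to $\gamma$ as $x\to\infty$.

*Proof of (ii):* In a separable network, (4) is a sum of $N$ one-beam problems. A valid schedule restricts to a valid schedule for each of them, and the loads of these restrictions sum to at most its load. Applying (11) with one beam to each problem gives the bound.

For sharpness, let $a$ be a positive integer. Take one region containing one node of share $(1+a)^2$ and $a^2$ nodes of share $1+a$. In Lemma 1, every set containing the first node has value $1/(1+a)$, and every other set has a larger value. By (7),
$$\frac1{h^{\rm int}}=(1+a)\big[1+r(1-r^{a^2})\big]>1.$$
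Theorem 1(ii) gives $\rho_{\rm per}/\rho_{\rm int}=1+r(1-r^{a^2})$, which tends to $2$ as $a\to\infty$. ■

### F. Theorem 3

Inequality (11) and the last example give $\Gamma(N)\le N+1$ and $\Gamma(1)=2$. It remains to prove the asymptotic formula.

*Proof of the upper bound:* Fix a valid schedule and keep the notation (12). For $t\in W$, let $U_i(t)\in[0,\infty]$ be the infimum of the values $\varepsilon_i$ for which $t$ is lit by $i$. For $t$ uniform on $W$, Lemma 3(i) gives
$$\Pr(U_i<\xi)\le\xi\qquad(\xi>0). \tag{13}$$

A slot $t$ is dark if $\varepsilon<U(t)$ coordinatewise. If at least a fraction $\delta>0$ of $W$ is dark, Lemma 3(ii) gives
$$\rho_{\rm per}\le A(\varepsilon)+\frac\varphi\delta,\qquad\text{where } A(\varepsilon)=\sum_i\frac{\varphi_i}{\varepsilon_i}. \tag{14}$$

Let $N\ge2$ and $0<\eta<1$. Put $\theta=(1-\eta)\ln N/(2N)$ and $U'_i=\min\{U_i,\theta\}$. By (13),
$$\mathbb E\ln\frac\theta{U_i'}=\int_0^\infty\Pr(U_i<\theta e^{-\xi})\,d\xi\le\theta.$$

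Call a slot *good* if
$$\sum_i\ln\frac\theta{U_i'}\le(1+\eta)N\theta,\qquad\min_iU_i\ge\frac\eta{8N},\qquad\sum_{i:\,U_i<\theta}\varphi_i\le\frac{8\theta\varphi}\eta .$$
By Markov's inequality, the union bound and (13), these conditions fail with probabilities at most $1/(1+\eta)$, $\eta/8$ and $\eta/8$, respectively. At least a fraction $\eta/4$ of $W$ is therefore good.

Now draw the $\varepsilon_i$ independently with density $2\xi/\theta^2$ on $(0,\theta)$. For a fixed good slot $t$,
$$\Pr\big(\varepsilon<U(t)\big)=\prod_i\big(U'_i(t)/\theta\big)^2\ge e^{-2(1+\eta)N\theta}=N^{\eta^2-1}.$$
Conditionally on this event, $1/\varepsilon_i$ has mean $2/U_i'(t)$. Splitting the indices according to whether $U_i(t)<\theta$, we obtain
$$\mathbb E\big[A(\varepsilon)\mid\varepsilon<U(t)\big]\le A_0:=\frac{2\varphi}\theta+\frac{16N}\eta\cdot\frac{8\theta\varphi}\eta .$$

Let $\delta(\varepsilon)$ be the fraction of slots of $W$ that are good and satisfy $\varepsilon<U(t)$. Averaging over $t$ gives
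$$\mathbb E\delta\ge\frac\eta4N^{\eta^2-1},\qquad\mathbb E[\delta A]\le A_0\,\mathbb E\delta.$$
Under the law of $\varepsilon$ reweighted by $\delta/\mathbb E\delta$, the mean of $A+\varphi/\delta$ is thus at most $A_0+\varphi/\mathbb E\delta$. Some $\varepsilon$ with $\delta(\varepsilon)>0$ attains at most this mean. By (14),
$$\rho_{\rm per}\le\varphi\left[\frac{4N}{(1-\eta)\ln N}+\frac{64\ln N}{\eta^2}+\frac{4N^{1-\eta^2}}\eta\right].$$

Taking the lower limit in $T$ and the infimum over schedules shows that the bracket bounds $\Gamma(N)$. Letting $N\to\infty$ and then $\eta\to0$ gives $\limsup\Gamma(N)\ln N/N\le4$.

*Proof of the lower bound:* Let $N$ be large, $L=\lceil\ln^2N\rceil$ and $M=N^L$. The modes are indexed by the words $\omega\in\{1,\dots,N\}^L$. The following nodes are reached by beam $i$ and by no other beam:

- a *light* node $(i,l)$ of share $l+1$, for each $1\le l\le L$;
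- a *heavy* node $(i,\omega)$ of share $2N$, for each word $\omega$.

Mode $\omega$ wakes the light nodes $(\omega_l,l)$, $1\le l\le L$, at cost $1$ each. It also wakes the heavy nodes $(i,\omega)$, $1\le i\le N$, at cost $M$ each.

We first give a valid schedule. Take a de Bruijn sequence $(\iota_t)_{t\in\mathbb Z}$, that is, a sequence of period $M$ in which every word of length $L$ occurs exactly once per period [17]. In slot $t$, use beam $\iota_t$ and mode $(\iota_t,\iota_{t-1},\dots,\iota_{t-L+1})$.

The light node $(i,l)$ is awake exactly $l-1$ slots after each use of beam $i$. Reserve the $l+1$ units from that use for the static consumption of these $l$ slots and for that activation. The unspent reserves never exceed $L(L+1)$.

A heavy node is charged $M/N$ times per period and is awake once. It therefore harvests $2M$ and spends $2M$ per period, and a budget starting at $2M$ stays in $[0,4M]$.

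With initially full batteries of size $4M+L(L+1)$, the schedule is valid. Hence $\rho_{\rm int}\le1$.

Next, let $(f,\pi)$ be feasible in (4). We show that $\sum_if_i\ge(4-o(1))N/\ln N$, and may assume that $\sum_if_i<N$. Let $n$ be the size of the support of $\pi$. Some word has probability at least $1/n$, and its heavy nodes force $2Nf_i\ge M/n$ for every $i$. Consequently,
$$\frac nM>\frac1{2N}.$$

Let $\ell_i$ be the smallest $l$ for which the light node $(i,l)$ is used by $\pi$, with $\ell_i=\infty$ if there is none. Let $P_l$ be the fraction of indices $i$ with $\ell_i\le l$. Words in the support have at most $NP_l$ possible letters in position $l$, so $n/M\le\prod_lP_l$. With $\zeta=\frac12\ln(2N)$, this gives
$$\sum_{l=1}^L\ln\frac1{P_l}\le2\zeta. \tag{15}$$

If $\ell_i<\infty$, the light node $(i,\ell_i)$ forces
$$f_i\ge\frac1{\ell_i+1}\ge\sum_{l=\ell_i}^L\frac1{(l+2)^2}.$$
Summing over $i$ and using (15),
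$$\frac1N\sum_if_i\ge\sum_{l=1}^L\frac{P_l}{(l+2)^2}\ge\sum_{l=1}^L\psi(l+2)-\frac2\zeta,$$
where
$$\psi(\xi)=\min_{0<P\le1}\Big[\frac P{\xi^2}+\frac{\ln(1/P)}{\zeta^2}\Big]=\begin{cases}\big(1+2\ln(\zeta/\xi)\big)/\zeta^2,&\xi\le\zeta,\\ 1/\xi^2,&\xi\ge\zeta.\end{cases}$$

The function $\psi$ is decreasing, and $\int_0^\infty\psi=3/\zeta+1/\zeta=4/\zeta$. Hence
$$\sum_{l=1}^L\psi(l+2)\ge\int_3^{L+3}\psi=\frac4\zeta-O\Big(\frac{\ln\zeta}{\zeta^2}\Big)-\frac1{L+3}=\frac{4-o(1)}\zeta .$$

It follows that $\rho_{\rm per}\ge(2-o(1))N/\zeta=(4-o(1))N/\ln N$. Finally, $\rho_{\rm int}>0$ by (11), and $\rho_{\rm int}\le1$, so the same lower bound holds for $\Gamma(N)$. ■

### G. Theorem 4

*Proof:* Fix a region and write $H(x)=q(x)/g(x)$, where $q(x)=cx/[\alpha(1-r^x)]$. The function $q$ is convex, because
$$\frac{\xi}{1-e^{-\xi}}=\frac\xi2+\frac\xi2\coth\frac\xi2$$
is convex for $\xi>0$.

Let $\Delta(x)=H(x)-H(x+1)$. For fixed $x\ge2$, the sequence $n\mapsto q(n)-H(x)g(n)$ is convex and vanishes at $x$. Therefore
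$$g(x-1)\Delta(x-1)\ge g(x+1)\Delta(x).$$
Since $g$ is positive and nondecreasing, $\Delta(x)>0$ implies $\Delta(x-1)\ge\Delta(x)$. The positive terms of $\Delta$ thus form a nonincreasing initial segment. This segment is finite, because boundedness of $g$ gives $H(x)\to\infty$. Hence the algorithm terminates.

After $n$ iterations, the algorithm has collected the $n$ largest positive terms among all the $\Delta_i(x)$. Any deployment with at most $N+n$ nodes collects at most $n$ terms. The current deployment therefore minimizes $\sum_iH_i$ among those with at most $N+n$ nodes. Once no positive term remains, it minimizes $\sum_iH_i$ globally.

So the algorithm solves (9) exactly with $H_i$ in place of $h_i^{\rm int}$. By (7), $h_i^{\rm int}(x)\ge H_i(x)$ for all $x$, with equality when $\alpha_ig(x)/x\ge c_i+c$. The remaining claims follow. ■
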